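\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\coh}{coh}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\kett}[1]{|#1\rangle\!\rangle}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Optimal gradient estimation for quantum Boltzmann machines with visible and hidden units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a quantum Boltzmann machine with hidden units calls for the gradient of the quantum relative entropy between a target state and the visible marginal of a thermal state. Wilde recently showed how to estimate an element of this gradient to error $\eps$ from $\tilde O(\kappa^3/\eps^2)$ queries to the model and $O(\kappa^2/\eps^2)$ copies of the target, where $1/\kappa$ is a lower bound on the spectrum of the marginal. Here I determine both costs up to logarithmic factors. I give an algorithm that uses $\tilde O(\kappa^{5/4}/\sqrt{\eps}+\kappa/\eps)$ queries and $\tilde O(\kappa/\eps^2)$ copies, and I prove that both bounds are optimal when the purified thermal state and the Hamiltonian are supplied by oracles. In particular, no gradient estimator in this model can avoid a polynomial dependence on $\kappa$. The algorithm rests on the finding that modular flow can be applied to $n$ registers at once with only $\tilde O(\kappa\sqrt n+n\sqrt\kappa)$ queries. The query lower bound comes from hiding a phase in a product of random unitaries.
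\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

A Boltzmann machine describes data by the marginal of a thermal distribution, with hidden units generating correlations among the visible ones \cite{AHS85}. Its quantum counterpart \cite{AAR18,KW17} replaces the distribution with the thermal state $\sigma_{vh}(\theta)$ of a Hamiltonian $G(\theta)=\sum_j\theta_jG_j$. To learn a state $\rho$, one minimizes the relative entropy $D(\rho\|\sigma_v(\theta))$ to the visible marginal. Without hidden units, each partial derivative is a difference of two expectation values of $G_j$ \cite{KW17}, and the optimization is convex \cite{CB24}. With hidden units, the derivative involves the logarithm of a partial trace. Wiebe and Wossnig approached this case through variational bounds and divided differences \cite{WW19}.

Wilde \cite[Theorem~8]{Wil25} obtained the exact formula
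\begin{equation}
\frac{\partial}{\partial\theta_j}D(\rho\|\sigma_v(\theta))=\langle G_j\rangle_{\Sigma^\theta_{v\to vh}(\rho)}-\langle G_j\rangle_{\sigma_{vh}(\theta)},\label{eq:gradient}
\end{equation}
in which the Hermiticity-preserving map $\Sigma^\theta_{v\to vh}$ is built from the modular flow $\sigma_v(\theta)^{-it}$. He also gave a quantum algorithm for the first term \cite[Theorem~10]{Wil25}. If $\|G_j\|\le1$ and $\sigma_v(\theta)\ge I/\kappa$, it attains error $\eps$ with $\tilde O(\kappa^3/\eps^2)$ queries to a purification of the model state and $O(\kappa^2/\eps^2)$ copies of $\rho$. Each round simulates modular flow with $\tilde O(\kappa)$ queries, which was itself an improvement on \cite{LK25}. I am not aware of a later improvement of these bounds. Adding amplitude estimation to that algorithm would give $\tilde O(\kappa^2/\eps)$ queries, at the price of coherent access to $\rho$.

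The parameter $\kappa$ is at least the dimension of the visible system, so its exponent governs how many visible units one can afford. The conclusion of \cite{Wil25} raises the question of removing the dependence on $\kappa$ altogether.

\subsection{Summary of contributions}

I settle the cost of estimating \eqref{eq:gradient} in the oracle model of Section~\ref{sec:access}. Up to logarithmic factors, the results are as follows, for all $\eps\in(0,1]$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
 & queries to the model & copies of $\rho$\\
\hline
upper bound of \cite[Theorem~10]{Wil25} & $\kappa^3/\eps^2$ & $\kappa^2/\eps^2$\\
upper bound (Theorem~\ref{thm:upper}) & $\kappa^{5/4}/\sqrt\eps+\kappa/\eps$ & $\kappa/\eps^2$\\
lower bound (Theorem~\ref{thm:lower}) & $\kappa^{5/4}/\sqrt\eps+\kappa/\eps$ & $\kappa/\eps^2$\\
\hline
\end{tabular}
\end{center}
A single algorithm attains both optimal values, and it needs no access to $\rho$ beyond copies.

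The algorithm has three ingredients. First, the gradient is determined by logarithmically many cross entropies, each needed to precision about $1/n$, where $n=\sqrt\kappa/\eps$. Second, a cross entropy can be estimated to this precision by polylogarithmically many rounds of modular flow, each acting on $n$ registers. Third, one such round costs $\tilde O(\kappa\sqrt n+n\sqrt\kappa)$ queries, whereas treating the registers separately would cost $\tilde O(n\kappa)$. The third ingredient is the main new one, and substituting the value of $n$ into it produces the exponent $5/4$.

Several tools used along the way are due to others. Numerical differentiation of this objective appears in \cite{WW19}, low-depth parallel estimation near the Heisenberg limit in \cite{OWY25}, the use of swaps to evolve under a density matrix in \cite{LMR14}, and eigenvalue tests at dyadic scales in \cite{CKS17}. Dyadic tests also underlie recent entropy estimators \cite{HLZ26}. Lemma~\ref{lem:compress} combines the mean-estimation unitary of \cite{KO23} with the transducers of \cite{BJY24}. It is a variant of the Cayley-transform simulation methods of \cite{CGWZ26,LW26}, the second of which also exploits a compressed second moment, and I do not claim it as new.

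For the query lower bound, I construct a machine whose gradient depends on a product of random unitaries placed along a path, in the spirit of the parity construction of \cite{BACS07}. Sample-to-query lifting \cite{WZ25,TWZ25} trades $Q$ queries for $O(Q^2)$ copies, and nearly quadratic copy lower bounds are now known for spectrum and entropy estimation \cite{FOW26,Wan26}. Applied to the copy bound proved here, however, lifting would yield only about $\kappa$ queries. To go further, I use virtual density matrix exponentiation \cite{WKHY25} with far fewer than $Q^2$ copies, and I offset its exponential overhead with an exponential decay of Fourier coefficients. A polynomial approximation argument in the style of \cite{NW99} then completes the proof.

\subsection{Paper organization}

\begin{itemize}
\item Section~\ref{sec:prelim} fixes notation, the access model, and some subroutines.
\item Section~\ref{sec:flow} develops modular flow on many registers and applies it to cross entropies.
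\item Section~\ref{sec:upper} presents the gradient algorithm and proves Theorem~\ref{thm:upper}.
\item Section~\ref{sec:lower} proves the matching lower bounds of Theorem~\ref{thm:lower}.
\item Section~\ref{sec:conclusion} discusses what remains open. Three lemmas are proved in the appendices.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

I write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, $\{A,B\}=AB+BA$, $\langle A\rangle_\rho=\Tr[A\rho]$, and $\kett U=\sum_mU\ket m\otimes\ket m$. Kets are omitted when no confusion can arise. For $A>0$, the Fr\'echet derivative of the logarithm is
\begin{equation}
D\ln(A)[B]=\int_0^\infty ds\,(A+s)^{-1}B(A+s)^{-1}.\label{eq:dlog}
\end{equation}
It is unchanged when $A$ and $B$ are multiplied by the same positive number.

A unitary $U$ block-encodes $A$ with normalization $\alpha$ if $\bra0U\ket0=A/\alpha$, where $\ket0$ is the state of some ancillas. A circuit $U$ \emph{implements} a unitary $V$ on a subspace $\mathcal V$ with error $\zeta$ if
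\begin{equation}
\|U(\ket0\otimes u)-\ket0\otimes Vu\|\le\zeta\|u\|\qquad\text{for all }u\in\mathcal V.
\end{equation}
Such a bound persists in the presence of a reference system. All error parameters lie in $(0,1]$. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the parameters of the statement at hand, other than the failure probability $\delta\in(0,1/3]$. Throughout, $\kappa\ge2$.

\subsection{Review of quantum Boltzmann machines}

Let $G\equiv G(\theta)=\sum_{j=1}^J\theta_jG_j$ act on a visible system $v$ and a hidden system $h$, of dimensions $d_v$ and $d_h$. Put $\sigma_{vh}=e^{-G}/\Tr[e^{-G}]$ and $\sigma_v=\Tr_h[\sigma_{vh}]$. The objective is $D(\rho\|\sigma_v)=\Tr[\rho(\ln\rho-\ln\sigma_v)]$. Let $\mu_j$ denote the first term of \eqref{eq:gradient}. By \cite[Lemmas~1 and~3 and the proof of Theorem~8]{Wil25},
\begin{align}
\mu_j&=\Tr\!\big[\rho\,D\ln(\sigma_v)[\Tr_hB_j]\big],\label{eq:mu}\\
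B_j&\coloneqq\int_0^1ds\,\sigma_{vh}^sG_j\sigma_{vh}^{1-s}=\frac12\{\Phi(G_j),\sigma_{vh}\},\label{eq:duhamel}\\
\Phi(G_j)&\coloneqq\int_{-\infty}^\infty dt\,\gamma(t)\,e^{-iGt}G_je^{iGt}.\label{eq:phi}
\end{align}
Here $\gamma(t)=\frac2\pi\ln|\coth(\pi t/2)|$ is a probability density with mass $O(e^{-\pi T})$ outside $[-T,T]$ \cite[Remark~7]{Wil25}. Nothing else about $\Sigma^\theta_{v\to vh}$ is needed below.

\subsection{Access model}\label{sec:access}

An algorithm receives a number $\kappa$ with $\sigma_v\ge I/\kappa$, an upper bound on $\|G\|$, and copies of $\rho$. A \emph{query} is one use, possibly inverted or controlled, of any of the following unitaries:
\begin{enumerate}
\item a unitary $U_\psi$ that prepares a purification $\psi$ of $\sigma_{vh}$, and hence of $\sigma_v$;
\item the evolution $e^{-iGt}$, with $t\in[-1,1]$ read from a quantum register;
\item a block-encoding of $G_j$ with normalization one.
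\end{enumerate}
The first and third act on at most $w$ qubits. If the block-encoding has normalization $g$, the results apply with $\eps/g$ in place of $\eps$, by linearity.

These are coherent versions of the resources in \cite[Algorithm~9]{Wil25}, which uses a purification of $\sigma_v$, copies of $\sigma_{vh}$, Hamiltonian simulation, and measurements of $G_j$. The purification there is meant to come from thermal state preparation \cite[Remark~11]{Wil25}, which purifies $\sigma_{vh}$ as well. Remark~\ref{rem:copies} below covers the case in which only copies of $\sigma_{vh}$ are available. I count all three kinds of query, because unlimited access to $G$ would make $U_\psi$ unnecessary.

\subsection{Subroutines for Hamiltonian simulation}

I use two results of \cite{GSLW19}.
\begin{enumerate}
\item[(S1)] If $\|Y\|\le1/2$, then $O(\ln(2/\zeta))$ controlled calls to $e^{\pm iY}$ give a block-encoding of $Y$ with constant normalization and error $\zeta$ \cite[Corollary~71]{GSLW19}.
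\item[(S2)] The unitary $e^{-itY}$ can be implemented with error $\zeta$ by $O(\alpha|t|+\ln(2/\zeta))$ calls to a block-encoding of $Y$ with normalization $\alpha$. Moreover, $\|e^{-itY}-e^{-itY'}\|\le|t|\|Y-Y'\|$ \cite[Corollary~60 and Lemma~61]{GSLW19}.
\end{enumerate}
The next lemma is a routine consequence of quantum signal processing.

\begin{lem}[Phase functions of a unitary]\label{lem:phase}
Fix a compact interval $\mathcal I\subset(-\pi,\pi)$ and a real function $f$ that is analytic near $\mathcal I$. For $|t|\le1$, there is a circuit consisting of $O(\ln^2(2/\zeta))$ controlled calls to $V^{\pm1}$, interleaved with gates on the one ancilla qubit that controls them, with the following property. For every unitary $V$ and every $\varphi\in\mathcal I$, it implements the phase $e^{-itf(\varphi)}$ with error $\zeta$ on the eigenspace of $V$ with eigenvalue $e^{-i\varphi}$.
\end{lem}

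\begin{proof}
Multiply $e^{-itf}$ by a fixed cutoff function of Gevrey class two that takes values in $[0,1]$, equals one on $\mathcal I$, and is supported in a small neighborhood of $\mathcal I$. The $m$th Fourier coefficient of the product is $O(e^{-c\sqrt{|m|}})$ for some $c>0$, uniformly in $t$. Truncating and rescaling gives a trigonometric polynomial of degree $O(\ln^2(2/\zeta))$ that is bounded by one and lies within $\zeta^2/2$ of $e^{-itf}$ on $\mathcal I$. By \cite{MW24}, every Laurent polynomial in $V$ that is bounded by one on the unit circle has a block-encoding of the stated form, with normalization one and a number of calls linear in its degree. Finally, two unit vectors whose inner product is within $\zeta^2/2$ of one are within distance $\zeta$.
\end{proof}

The following lemma simulates a compressed Hamiltonian at a cost set by a second moment, however large the operator norm may be.

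\begin{lem}[Compressed Hamiltonians]\label{lem:compress}
Let $U_\psi$ prepare a $w$-qubit state $\psi$, let $X$ be Hermitian on these qubits and a further system, and set $S\coloneqq(\bra\psi\otimes I)X(\ket\psi\otimes I)$. Suppose that $\mathcal V$ is an invariant subspace of $S$ and that $\alpha\ge1$ satisfies
\begin{equation}
\|X(\psi\otimes u)\|\le\alpha\|u\|\qquad\text{for all }u\in\mathcal V.\label{eq:moment}
\end{equation}
Let $C(x)\coloneqq(\alpha-ix)/(\alpha+ix)$. Then $e^{-iS}$ can be implemented on $\mathcal V$ with error $\zeta$, using $\tilde O(\alpha/\zeta^2)$ calls to $U_\psi^{\pm1}$ and to controlled $C(X)^{\pm1}$, and $\tilde O(w\alpha/\zeta^2)$ other gates.
\end{lem}

\begin{proof}
See Appendix~\ref{app:compress}.
\end{proof}

The factor $\zeta^{-2}$ is harmless here, because the gradient algorithm needs only inverse polylogarithmic values of $\zeta$ in this lemma.

\section{Modular flow on many registers}\label{sec:flow}

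In this section, $\sigma$ is any state with a purification $\psi$ prepared by a $w$-qubit unitary $U_\psi$, and queries are calls to $U_\psi^{\pm1}$.

\subsection{Density matrix exponentiation in parallel}

Take $n$ registers on which $\sigma$ acts. Equip register $a$ with a time register that holds an integer $\tau_a\in[-T,T]$, where $T\ge1$. The \emph{admissible subspace} is spanned by the vectors $\bigotimes_a\ket{\tau_a}\ket{u_a}$ for which $\sigma u_a=\lambda_au_a$ and $|\tau_a|\lambda_a\le1$ for every $a$. Thus long evolutions are requested only for small eigenvalues.

\begin{lem}\label{lem:dme}
The unitary $\bigotimes_{a=1}^ne^{-i\tau_a\sigma}$ can be implemented on the admissible subspace with error $\zeta$, using $\tilde O((T\sqrt n+n\sqrt T)/\zeta^2)$ queries and $\tilde O(wTn^2/\zeta^2)$ gates.
\end{lem}

\begin{proof}
Give the label $0$ to the subsystem of $\psi$ whose state is $\sigma$. Let $F_{ab}$ swap registers $a$ and $b$, leaving the time registers alone, and regard each $\tau_a$ as a diagonal operator. Define
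\begin{equation}
X\coloneqq\sum_{a=1}^n\tau_aF_{0a},\qquad\text{so that}\qquad S=\sum_{a=1}^n\tau_a\sigma^{(a)},
\end{equation}
where the superscript indicates the register acted on. The admissible subspace is invariant under $S$. For an admissible unit vector $u$, consider that
\begin{align}
\|X(\psi\otimes u)\|^2&\overset{(a)}{=}\sum_a\bra u\tau_a^2\ket u+\sum_{a\ne b}\bra u\tau_bF_{ab}\,\tau_a\sigma^{(a)}\ket u\\
&\overset{(b)}{\le}nT^2+n^2T.
\end{align}
Step $(a)$ uses $F_{0a}F_{0b}=F_{ab}F_{0a}$ and $\bra\psi F_{0a}\ket\psi=\sigma^{(a)}$. Step $(b)$ uses $\|\tau_bF_{ab}\|\le T$ and $\|\tau_a\sigma^{(a)}u\|\le1$. Hence Lemma~\ref{lem:compress} applies with $\alpha=T\sqrt n+n\sqrt T$. The operator $X$ does not depend on $\psi$, so $C(X)$ costs no queries.

It remains to count gates. A linear combination of swaps block-encodes $X$ with normalization $nT\ge\alpha/2$, using $\tilde O(wn)$ gates. The identity
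\begin{equation}
C(X)=2\int_0^\infty ds\,e^{-s}e^{-isX/\alpha}-I
\end{equation}
writes the unitary $C(X)$ as a linear combination of unitaries of total weight three. Truncate and discretize the integral, and then use (S2) and oblivious amplitude amplification \cite{GSLW19}. This implements $C(X)$ with any inverse polynomial error in $\tilde O(wn^2T/\alpha)$ gates. Multiplying by the number of calls gives the claim.
\end{proof}

\subsection{Quantum algorithm for modular flow}

\begin{prop}\label{prop:flow}
Suppose that $\sigma\ge I/\kappa$ and $|t|\le1$. The $n$-fold tensor power of controlled $\sigma^{-it}$ can be implemented on all inputs with error $\zeta$, using
\begin{equation}
\tilde O\!\left(\frac{\kappa\sqrt n+n\sqrt\kappa}{\zeta^2}\right)
\end{equation}
queries and $\tilde O(w\kappa n^2/\zeta^2)$ gates.
\end{prop}

\begin{proof}
I first describe a circuit for one register that uses exact evolutions $e^{-i\tau\sigma}$. Set $L=\lceil\log_2\kappa\rceil$, and let $\zeta_0\in(0,1/2]$ be chosen later.

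A Hadamard test on an eigenvector with eigenvalue $e^{-i\varphi}$ outputs one with probability $\sin^2(\varphi/2)$. By thresholding $O(\ln(1/\zeta_0))$ coherent repetitions, we obtain a test that returns $1$ if $\varphi\in[0,1/4]$ and returns $0$ if $\varphi\in[1/2,1]$, except with probability $\zeta_0^2$. The circuit has three stages.
\begin{enumerate}
\item Set a flag $b_0=1$. For $\ell=0,\ldots,L-1$, controlled on $b_\ell=1$, run the test for $e^{-i2^\ell\sigma}$ on fresh ancillas and write its result into a flag $b_{\ell+1}$ that is initially zero.
\item Let $\ell$ be the last position with $b_\ell=1$. If the external control qubit is on, apply the phase $2^{i\ell t}$ and the circuit of Lemma~\ref{lem:phase} with $V=e^{-i2^\ell\sigma}$, $f=\ln$, $\mathcal I=[1/4,1]$, and error $\zeta_0$.
\item Undo the first stage.
\end{enumerate}
There are $r=O(L\ln^2(2/\zeta_0))$ evolutions. Before each one, its time $\tau\in\{0,\pm1,\pm2,\pm4,\ldots,\pm2^L\}$ is computed from the flags and control qubits, and afterward it is erased.

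Fix an input eigenvector with eigenvalue $\lambda\in[1/\kappa,1]$. Suppose that $b_\ell=1$ and $2^\ell\lambda\le1$, as is true for $\ell=0$. Unless the test errs, either $b_{\ell+1}=0$ and $2^\ell\lambda>1/4$, or else $b_{\ell+1}=1$ and $2^{\ell+1}\lambda<1$. Since $2^L\lambda\ge1$, the first alternative must eventually occur. Thus, except on a component of squared norm at most $L\zeta_0^2$, the last raised flag satisfies $2^\ell\lambda\in[1/4,1]$.

In the first two stages, a flag that has been written serves only as a control. Therefore the inadmissible component at each of their evolutions has norm at most $\sqrt L\zeta_0$. Because $2^{i\ell t}e^{-it\ln(2^\ell\lambda)}=\lambda^{-it}$, the second stage multiplies the state by the desired phase, up to error $\zeta_0+2\sqrt L\zeta_0\le3\sqrt L\zeta_0$. The third stage then retraces the states of the first, up to this phase and this error. So the circuit has error at most $3\sqrt L\zeta_0$, and every inadmissible component has norm at most $4\sqrt L\zeta_0$. Both bounds hold for arbitrary inputs, since everything is block diagonal with respect to $\sigma$ and the external control.

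Now run this circuit on $n$ registers in lockstep. By the triangle inequality, both bounds grow by a factor of at most $n$. Replace each of the $r$ rounds of evolutions by the circuit of Lemma~\ref{lem:dme}, with $T=2^L\le2\kappa$ and error $\zeta/(2r)$. Telescoping along the states of the exact circuit bounds the total error by
\begin{equation}
r\left(\frac{\zeta}{2r}+8n\sqrt L\zeta_0\right)+3n\sqrt L\zeta_0 .
\end{equation}
This is at most $\zeta$ when $\zeta_0$ is a large enough constant power of $\zeta/(n\kappa)$. For that choice $r$ is polylogarithmic, which gives the stated costs.
\end{proof}

\subsection{Application to cross entropies}

\begin{prop}\label{prop:cross}
Suppose that $\sigma\ge I/\kappa$, and let $\rho$ be any state. Then $\Tr[\rho\ln\sigma]$ can be estimated to error $\eta$, with failure probability $\delta$, by $O(\ln(1/\delta))$ runs of a circuit that uses
\begin{equation}
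\tilde O\!\left(\frac{\kappa}{\sqrt\eta}+\frac{\sqrt\kappa}{\eta}\right)
\end{equation}
queries, $\tilde O(1/\eta^2)$ copies of $\rho$, and $\tilde O(w\kappa/\eta^2)$ gates.
\end{prop}

\begin{proof}
Set $Y=-\ln\sigma/(2\ln\kappa)$. Then $0\le Y\le I/2$, and $e^{\pm iY}$ are modular flows with $|t|\le1$. Let $n$ be a power of two. Arrange $n^2$ copies of $\rho$ in an $n\times n$ array, and define
\begin{equation}
Y_a\coloneqq\frac1n\sum_{b=1}^nY^{(a,b)},\qquad\overline Y\coloneqq\frac1n\sum_{a=1}^nY_a.
\end{equation}
Measuring $\overline Y$ yields the mean of $n^2$ independent variables in $[0,1/2]$, each with expectation $\Tr[\rho Y]$. By Chebyshev's inequality and the standard analysis of phase estimation \cite{CEMM98}, phase estimation of $e^{-i\overline Y}$ with $\log_2n$ bits therefore returns $\Tr[\rho Y]$ to error $O(1/n)$, with probability at least $0.9$. It suffices to take $n=\Theta(\eta^{-1}\ln\kappa)$.

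Phase estimation calls controlled versions of the $\log_2n$ unitaries
\begin{equation}
e^{-i2^l\overline Y}=\bigotimes_{a=1}^ne^{-i(2^l/n)Y_a},\qquad 2^l<n.\label{eq:rows}
\end{equation}
Each row thus evolves for time at most one. To block-encode $Y_a$, prepare a uniform superposition over $b$, swap register $(a,b)$ into position $(a,1)$, apply a block-encoding of $Y$ there, and undo the swap and the preparation. By (S1) and (S2), each controlled factor in \eqref{eq:rows} can be implemented with error $0.01/n^2$ by polylogarithmically many controlled calls to $e^{\pm iY}$ on register $(a,1)$.

All rows execute the same circuit, each with its own copy of the control bit. The whole procedure hence contains $r=\operatorname{polylog}(n)$ rounds of modular flow on $n$ registers. Implement each round by Proposition~\ref{prop:flow} with $\zeta=0.01/r$. The final state then has error at most $0.02$, so the success probability is at least $0.86$. The swaps cost $\tilde O(wn^2)$ gates in all. Taking the median of $O(\ln(1/\delta))$ runs completes the proof.
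\end{proof}

\section{Gradient estimation for quantum Boltzmann machines}\label{sec:upper}

\subsection{The gradient as a derivative of cross entropies}

For a Hermitian operator $K$ on $vh$, define the linear functional
\begin{equation}
\mu(K)\coloneqq\frac12\Tr\!\big[\rho\,D\ln(\sigma_v)[\Tr_h\{K,\sigma_{vh}\}]\big],
\end{equation}
so that $\mu_j=\mu(\Phi(G_j))$. Suppose that $U_K$ block-encodes $K$ with normalization one. Put $\psi_0=\ket0\otimes\psi$ and $\psi_1=U_K\psi_0$. For real $x$, let $\omega(x)$ be the reduced operator on $v$ of the unnormalized vector $\psi_0+x\psi_1$, and set
\begin{equation}
f(x)\coloneqq\Tr[\rho\ln\omega(x)],\qquad x_*\coloneqq\frac1{5\sqrt\kappa}.
\end{equation}
Perturbing the purification in this way permits steps of order $\kappa^{-1/2}$, and it requires no thermal state other than the one at $\theta$.

\begin{lem}\label{lem:analytic}
For $|x|\le x_*$, one has $\omega(x)\ge\sigma_v/2$. The function $f$ extends analytically to the disk $|z|\le x_*$, where $|f(z)-f(0)|\le1$. Furthermore, $f'(0)=2\mu(K)$.
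\end{lem}

\begin{proof}
Reshape $\psi_0$ and $\psi_1$ into matrices $A_0$ and $A_1$ whose rows are indexed by $v$. Then $A_0A_0^\dag=\sigma_v$, $A_1A_0^\dag=\Tr_h[K\sigma_{vh}]$, and $\|A_1\|\le1$. The polynomial
\begin{equation}
\omega(z)=(A_0+zA_1)(A_0^\dag+zA_1^\dag)
\end{equation}
extends $\omega$ to complex arguments. Its derivative at zero is $\Tr_h\{K,\sigma_{vh}\}$, which proves the last claim. Write $\omega(z)=\sigma_v^{1/2}(I+E(z))\sigma_v^{1/2}$. Since $\|\sigma_v^{-1/2}A_0\|=1$ and $\|\sigma_v^{-1/2}A_1\|\le\sqrt\kappa$,
\begin{equation}
\|E(z)\|\le2|z|\sqrt\kappa+|z|^2\kappa<\frac12\qquad\text{for }|z|\le x_*,
\end{equation}
which proves the first claim. Let $R_s=(\sigma_v+s)^{-1}$. Expanding the resolvent in $\ln\omega-\ln\sigma_v=\int_0^\infty ds\,[R_s-(\omega+s)^{-1}]$ gives
\begin{equation}
f(z)-f(0)=\sum_{m\ge1}(-1)^{m-1}\int_0^\infty ds\,\Tr\!\left[\rho R_s\sigma_v^{1/2}E(z)\big(\sigma_vR_sE(z)\big)^{m-1}\sigma_v^{1/2}R_s\right]
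\end{equation}
for real $z$ in the disk. Each term is a polynomial in $z$. As $\|\sigma_vR_s\|\le1$, the $m$th term has modulus at most $2^{-m}\int_0^\infty ds\,\Tr[\rho\sigma_vR_s^2]=2^{-m}$ on a neighborhood of the disk. The series therefore defines the required extension.
\end{proof}

Every contraction has a block-encoding with normalization one. So Cauchy's estimate and linearity imply that, for all Hermitian $K$,
\begin{equation}
|\mu(K)|\le\frac52\sqrt\kappa\,\|K\|.\label{eq:mu-bound}
\end{equation}

To evaluate $f(x)$, prepare $\psi_0$ together with a qubit $c$ in the state $(\ket0+x\ket1)/\sqrt{1+x^2}$. Apply $U_K$ controlled on $c$, then a Hadamard gate to $c$, and then a CNOT from $c$ to a fresh qubit. The result purifies the state
\begin{equation}
\widehat\omega_x\coloneqq\frac{\proj0_c\otimes\omega(x)+\proj1_c\otimes\omega(-x)}{2(1+x^2)}.
\end{equation}
For $|x|\le x_*$, Lemma~\ref{lem:analytic} gives $\widehat\omega_x\ge I/(5\kappa)$, and
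\begin{equation}
f(x)=\Tr\!\big[(\proj0_c\otimes\rho)\ln\widehat\omega_x\big]+\ln\!\big(2(1+x^2)\big).\label{eq:f-cross}
\end{equation}

\subsection{Quantum algorithm for the gradient}

\begin{alg}\label{alg:main}
Given $\kappa$, $\eps$, and $\delta$, let $m$ be the least positive integer such that
\begin{equation}
2^{-m}\le\eta\coloneqq\frac{\eps}{40\sqrt\kappa\,m(m+1)}.
\end{equation}
\begin{enumerate}
\item Truncate and discretize \eqref{eq:phi} to obtain a convex combination $K$ of operators $e^{-iGt}G_je^{iGt}$ with $\|K-\Phi(G_j)\|\le\eps/(10\sqrt\kappa)$. Let $U_K$ be its block-encoding as a linear combination of unitaries.
\item At each of the $m+1$ Chebyshev nodes $x$ of $[-x_*/2,x_*/2]$, use \eqref{eq:f-cross} and Proposition~\ref{prop:cross} to estimate $f(x)$ to error $\eta$, with failure probability $\delta/(m+2)$.
\item Interpolate these estimates by a polynomial $\widehat p$ of degree at most $m$, and set $\widehat\mu=\widehat p\,'(0)/2$.
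\item Use amplitude estimation \cite{BHMT02} to obtain an estimate $\widehat\nu$ of $\langle G_j\rangle_{\sigma_{vh}}$ with error $\eps/2$ and failure probability $\delta/(m+2)$. Output $\widehat\mu-\widehat\nu$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:upper}
Let $\eps\in(0,1]$, and suppose that $\sigma_v(\theta)\ge I/\kappa$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} achieves
\begin{equation}
\left|\widehat\mu-\langle G_j\rangle_{\Sigma^\theta_{v\to vh}(\rho)}\right|\le\frac\eps2,\qquad\left|\widehat\mu-\widehat\nu-\frac{\partial}{\partial\theta_j}D(\rho\|\sigma_v(\theta))\right|\le\eps.
\end{equation}
Its number of queries is
\begin{equation}
\tilde O\!\left(\left(\frac{\kappa^{5/4}}{\sqrt\eps}+\frac\kappa\eps\right)\ln\frac1\delta\right).
\end{equation}
It uses $\tilde O(\kappa\eps^{-2}\ln(1/\delta))$ copies of $\rho$ and $\tilde O(w\kappa^2\eps^{-2}\ln(1/\delta))$ other gates, where the gate count also hides polylogarithmic factors in the bound on $\|G\|$.
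\end{thm}

\begin{proof}
With probability at least $1-\delta$, all $m+2$ estimates succeed. Assume that they do, and let $p$ be the Taylor polynomial of $f$ of degree $m$. By Lemma~\ref{lem:analytic} and Cauchy's estimates, $|f-p|\le\sum_{l>m}2^{-l}\le\eta$ on $[-x_*/2,x_*/2]$. Thus $|\widehat p-p|\le2\eta$ at every node. Consider that
\begin{equation}
|\widehat p\,'(0)-f'(0)|\overset{(a)}{\le}\frac{2m}{x_*}\max_{|x|\le x_*/2}|\widehat p(x)-p(x)|\overset{(b)}{\le}\frac{2m}{x_*}(m+1)\,2\eta=\frac\eps2.
\end{equation}
Step $(a)$ is Bernstein's inequality at the midpoint of the interval, together with $p'(0)=f'(0)$. Step $(b)$ holds because the Lebesgue constant of the Chebyshev nodes is at most $1+\frac2\pi\ln(m+1)\le m+1$. Hence $|\widehat\mu-\mu(K)|\le\eps/4$. Also $|\mu(K)-\mu_j|\le\eps/4$, by \eqref{eq:mu-bound}. Both error bounds follow.

In Step~1, it suffices to keep times $|t|=O(\ln(\kappa/\eps))$, so $U_K$ costs $O(\ln(\kappa/\eps))$ queries. The map $t\mapsto e^{-iGt}G_je^{iGt}$ is $2\|G\|$-Lipschitz, so the time register needs only logarithmically many qubits. Its state can be prepared with polylogarithmically many gates, because $\gamma$ can be integrated efficiently \cite{GR02}. A purification of $\widehat\omega_x$ therefore costs $\tilde O(1)$ queries and $\tilde O(w)$ gates.

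Finally, $m=O(\ln(\kappa/\eps))$ and $1/\eta=\tilde O(\sqrt\kappa/\eps)$. Substituting this into Proposition~\ref{prop:cross} gives all three resource bounds. Step~4 adds only $\tilde O(\eps^{-1}\ln(1/\delta))$ queries.
\end{proof}

\begin{rem}\label{rem:copies}
The algorithm works for every purification and never needs to control $U_\psi$. By \cite[Theorem~1.5]{TWZ25}, the output of a circuit with $Q$ calls to $U_\psi^{\pm1}$, averaged over a suitable random choice of $U_\psi$, can be simulated to any fixed trace distance from $O(Q^2)$ copies of $\sigma_{vh}$. For constant $\delta$, one can thus replace $U_\psi$ entirely by $\tilde O(\kappa^{5/2}/\eps+\kappa^2/\eps^2)$ copies of the thermal state. This is still fewer state preparations than the $\tilde O(\kappa^3/\eps^2)$ of \cite{Wil25}.
\end{rem}

\section{Lower bounds for gradient estimation}\label{sec:lower}

\begin{thm}\label{thm:lower}
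Let $\kappa$ exceed a sufficiently large absolute constant, and let $\eps\in(0,1]$. Consider an algorithm in the model of Section~\ref{sec:access} that, on every instance with $\sigma_v\ge I/\kappa$, estimates the derivative \eqref{eq:gradient} to error $\eps$ with probability at least $2/3$. In the worst case:
\begin{enumerate}
\item it makes $\tilde\Omega(\kappa^{5/4}/\sqrt\eps+\kappa/\eps)$ queries, even if it has classical descriptions of $\rho$ and $G_j$;
\item it uses $\tilde\Omega(\kappa/\eps^2)$ copies of $\rho$, even if it has a classical description of the model.
\end{enumerate}
The same bounds hold for estimating $\mu_j$ alone. The hard instances have two parameters, $O(\ln\kappa)$ qubits, and $\|G\|=O(\ln\kappa)$.
\end{thm}

\begin{proof}
The second claim is part of Proposition~\ref{prop:two} below. If $\eps\le\kappa^{-1/2}$, then $\kappa/\eps$ is the larger term of the first claim, and the same proposition applies. Otherwise the larger term is $\kappa^{5/4}/\sqrt\eps\le\kappa^{3/2}$, and Proposition~\ref{prop:path} applies.
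\end{proof}

Both propositions use machines of the following form. For a unit vector $\phi$ on $vh$, let $P=\proj\phi$ and take
\begin{equation}
G_1=-P,\qquad G_2=H,\qquad\theta=(\Lambda,0),\qquad j=2,
\end{equation}
where $H$ is known, $\|H\|=1$, and $\Lambda\ge2$. Put $b=e^\Lambda-1$, so that $e^{-G}=I+bP$. Evaluating \eqref{eq:duhamel} on the blocks of $P$ and canceling the partition function in \eqref{eq:mu}, we find that
\begin{equation}
\mu_2=\Tr\!\Big[\rho\,D\ln(d_hI+b\Tr_hP)\big[\Tr_h(H+c_1\{H,P\}+c_2PHP)\big]\Big],\label{eq:rank-one}
\end{equation}
where $c_1=b/\Lambda-1\ge b/(2\Lambda)$ and $c_2=b-2c_1\ge0$.

The thermal state is a known mixture of $P$ and the maximally mixed state. The oracle $U_\psi$ rotates a flag qubit according to these weights. Depending on the flag, it then either prepares $\phi$ by a unitary $U_\phi$, specified below, or maximally entangles $vh$ with a reference. The evolution oracle is $e^{-iGt}=I+(e^{i\Lambda t}-1)P$.

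\subsection{A machine with two qubits}

\begin{prop}\label{prop:two}
Under the assumptions of Theorem~\ref{thm:lower}, $\Omega(\kappa/(\eps\ln\kappa))$ queries and $\Omega(\kappa/(\eps\ln\kappa)^2)$ copies of $\rho$ are necessary.
\end{prop}

\begin{proof}
Let $v$ and $h$ be qubits, and let $H$ be the product of their Pauli-$X$ operators. Set $b=4(\kappa-1)$, $a=\sqrt{2/b}$, and
\begin{equation}
\ket{\phi}=\sqrt{1-a^2}\ket{00}+ae^{i\varphi}\ket{11},\qquad\rho=\diag(1-p,p).
\end{equation}
Let $U_\phi$ send $\ket{00}$ to $\phi$, send $\ket{11}$ to $\sqrt{1-a^2}\ket{11}-ae^{-i\varphi}\ket{00}$, and fix the other two basis vectors. Since $2I+b\Tr_hP=\diag(b,4)$, the least eigenvalue of $\sigma_v$ is $1/\kappa$.

Write $h_\varphi=\bra\phi H\ket\phi=2a\sqrt{1-a^2}\cos\varphi$. Then $\Tr_hH=0$, $\Tr_h\{H,P\}=h_\varphi I$, and $PHP=h_\varphi P$. So \eqref{eq:rank-one} becomes
\begin{equation}
\mu_2=h_\varphi\left[(1-p)\frac{c_1+c_2(1-a^2)}{b}+p\,\frac{c_1+c_2a^2}{4}\right].
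\end{equation}
The first fraction lies in $[0,1]$, the second is at least $b/(8\Lambda)$, and $\langle H\rangle_{\sigma_{vh}}=h_\varphi b/(b+4)$. Thus both $\mu_2$ and the derivative have the form $h_\varphi(Ap+B)$, where $A=\Omega(\kappa/\ln\kappa)$ and $|B|\le1$ depend only on $\kappa$. Let $\Delta$ be a large enough constant multiple of $\eps\ln\kappa/\sqrt\kappa$.

For $p=1$, the algorithm distinguishes the two values $\varphi=\pi/2\pm\Delta$. Their oracles differ by $O(a\Delta)$ in operator norm, so the hybrid argument \cite{BBBV97} forces $\Omega(1/(a\Delta))$ queries. For $\varphi=0$, the algorithm distinguishes the two coins $p=1/2\pm\Delta$, which takes $\Omega(\Delta^{-2})$ copies.
\end{proof}

\subsection{A machine built from a path of unitaries}

Let $d\ge8$ be a power of two, and set $k=2\log_2d+2$. Let each of $v$ and $h$ contain orthonormal vectors $\ket*$, $\ket\circ$, and $\ket{l,m}=\ket l\ket m$, for $0\le l\le k$ and $1\le m\le d$. Pad both dimensions to the next power of two. For $U_1,\ldots,U_k\in\mathrm U(d)$, define
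\begin{equation}
\ket\phi=\frac12\ket{**}+a\ket{{\circ}{\circ}}+a\sum_{l=1}^k\sum_{m=1}^d\big(\ket{l-1}\ket m-\ket l\,U_l\ket m\big)_v\ket{l,m}_h,\label{eq:path}
\end{equation}
where $a>0$ satisfies $a^2(1+2kd)=3/4$. Let $\ket\chi=\ket{0,1}_v\ket\circ_h$, and choose
\begin{equation}
H=\ket\chi\!\bra{**}+\ket{**}\!\bra\chi,\qquad b=\frac{k^2d_h}{a^2}.
\end{equation}
The target $\rho$ is the pure state $(\ket\circ+\ket{k,1})/\sqrt2$. Observe that
\begin{equation}
\sigma_v\ge\frac{d_h}{d_vd_h+b}I=\frac{I}{d_v+k^2/a^2},
\end{equation}
and that the last denominator is $\Theta(k^3d)$. Take the largest $d$ for which it is at most $\kappa$. Then $d=\Theta(\kappa/\ln^3\kappa)$ and $\Lambda=\Theta(\ln d)$.

\begin{lem}\label{lem:path}
For this machine, both $\mu_2$ and the derivative \eqref{eq:gradient} are equal to $\Gamma\operatorname{Re}\bra1U_k\cdots U_1\ket1$, where $\Gamma=\Omega(\sqrt d/\ln^{3/2}d)$ does not depend on the unitaries.
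\end{lem}

\begin{proof}
Since $H\phi=\chi/2$ and $\chi\perp\phi$, we have $PHP=0$. Also $\Tr_hH=0$, and so $\langle H\rangle_{\sigma_{vh}}=0$. Next,
\begin{align}
\Tr_h[HP]&=\frac a2\ket{0,1}\!\bra\circ,\\
\Tr_hP&=\frac14\proj*+a^2\proj\circ+a^2\,\mathcal W(L_0\otimes I)\mathcal W^\dag.
\end{align}
Here $L_0$ is the Laplacian of the path with vertices $0,\ldots,k$, and $\mathcal W=\sum_l\proj l\otimes W_l$, with $W_0=I$ and $W_l=U_l\cdots U_1$. Divide both arguments of $D\ln$ in \eqref{eq:rank-one} by $ba^2=k^2d_h$ and apply \eqref{eq:dlog}. This gives the claimed formula, with
\begin{equation}
\Gamma=\frac{c_1}{2ab}\int_0^\infty ds\,\frac{\bra k(L_0+k^{-2}+s)^{-1}\ket0}{1+k^{-2}+s}.\label{eq:Gamma}
\end{equation}
By Cramer's rule, $\bra k(L_0+y)^{-1}\ket0=1/\det(L_0+y)>0$ for $y>0$. The nonzero eigenvalues of $L_0$ are $4\sin^2(\pi l/(2k+2))\ge l^2/k^2$, for $l=1,\ldots,k$, and their product is $k+1$. For $0<y\le2/k^2$, it follows that
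\begin{equation}
\det(L_0+y)\le y(k+1)\prod_{l\ge1}\left(1+\frac2{l^2}\right)=O(1/k).
\end{equation}
The range $0\le s\le k^{-2}$ thus contributes $\Omega(1/k)$ to the integral in \eqref{eq:Gamma}. Hence $\Gamma=\Omega(1/(a\Lambda k))$, and the claim follows from $1/a=\Theta(\sqrt{kd})$.
\end{proof}

\subsection{Hiding a phase along the path}

For $\varphi\in\mathbb R$, let $W_1,\ldots,W_{k-1}$ be independent and Haar distributed, and set
\begin{equation}
W_0=I,\qquad W_k=e^{i\varphi}I,\qquad U_l=W_lW_{l-1}^\dag.\label{eq:ensemble}
\end{equation}
Write $\mathbb E_\varphi$ for the average over this ensemble. By Lemma~\ref{lem:path}, every machine in it has derivative $\Gamma\cos\varphi$. The plan is to show that the average acceptance probability of a $Q$-query algorithm is close to a trigonometric polynomial in $\varphi$ of degree only $O(1+Q^2/d^2)$.

For a vector $z\in\mathcal K$, define the coherent state
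\begin{equation}
\ket{\coh(z)}\coloneqq e^{-\|z\|^2/2}\bigoplus_{m\ge0}\frac{z^{\otimes m}}{\sqrt{m!}}
\end{equation}
in the symmetric Fock space over $\mathcal K$. Under the standard identification of the Fock space of a direct sum with a tensor product, $\coh(z\oplus z')=\coh(z)\otimes\coh(z')$. The following two lemmas are proved in Appendix~\ref{app:lower}.

\begin{lem}\label{lem:lift}
Suppose that an algorithm uses $Q\ge1$ controlled reflections $I-2\proj\phi$ and accepts with probability $p(\phi)$. For every real $N\ge8Q$, there is a Hermitian operator $E$ on the Fock space such that $\|E\|\le2e^{320Q^2/N}$ and, for all unit vectors $\phi$,
\begin{equation}
p(\phi)=\bra{\coh(\sqrt N\phi)}E\ket{\coh(\sqrt N\phi)}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:fourier}
Set $R=d/8$, $\bar n=R^2/100$, and $z(U)=\coh(\sqrt{\bar n/d}\,\kett U)$. Let
\begin{equation}
\Omega_\varphi\coloneqq\mathbb E_\varphi\bigotimes_{l=1}^k\proj{z(U_l)}.
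\end{equation}
There are operators $\widehat\Omega_m=\widehat\Omega_{-m}^\dag$, for $m\in\mathbb Z$, such that for all $\varphi$,
\begin{equation}
\|\widehat\Omega_m\|_1\le2^{1-|m|},\qquad\Big\|\Omega_\varphi-\sum_me^{im\varphi}\widehat\Omega_m\Big\|_1\le2\sqrt{2k}\,e^{-R/2}.
\end{equation}
\end{lem}

\begin{prop}\label{prop:path}
Under the assumptions of Theorem~\ref{thm:lower}, $\tilde\Omega(\min\{\kappa^{3/2},\kappa^{5/4}/\sqrt\eps\})$ queries are necessary.
\end{prop}

\begin{proof}
Because $\langle{**}|\phi\rangle=1/2$, the unitary $U_\phi=(2\proj{**}-I)(I-2P)$ sends $\ket{**}$ to $\phi$. The evolution $e^{-iGt}$ can be performed by computing the value of $P$ into an ancilla, applying a phase, and uncomputing. Each query therefore costs at most two controlled reflections about $\phi$, and it suffices to bound the number $Q\ge1$ of reflections.

Let the algorithm accept when its estimate is positive, and set $\bar p(\varphi)=\mathbb E_\varphi\,p(\phi)\in[0,1]$. With $\Delta=\arcsin(2\eps/\Gamma)$, correctness implies that
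\begin{equation}
\bar p(\pi/2-\Delta)-\bar p(\pi/2+\Delta)\ge\frac13.\label{eq:gap}
\end{equation}

Set $N=\bar n/(a^2d)\ge\bar n=\Omega(d^2)$ and $x=320Q^2/N$. If $N<8Q$ or $x>R/4$, then $Q=\Omega(d^{3/2})$ and we are done. Otherwise, apply Lemma~\ref{lem:lift}. By \eqref{eq:path}, $\sqrt N\phi$ is the orthogonal direct sum of a fixed vector and the $k$ vectors $-\sqrt{\bar n/d}\,\kett{U_l}$. Up to a fixed unitary, its coherent state is thus the tensor product of a fixed state with $\bigotimes_lz(U_l)$. Hence $\bar p(\varphi)=\Tr[E'\Omega_\varphi]$ for some Hermitian $E'$ with $\|E'\|\le2e^x$.

Let $m_0=\lceil2x\rceil+10$ and $g(\varphi)=\sum_{|m|\le m_0}e^{im\varphi}\Tr[E'\widehat\Omega_m]$. By Lemma~\ref{lem:fourier},
\begin{equation}
|\bar p(\varphi)-g(\varphi)|\le4\sqrt{2k}\,e^{x-R/2}+8e^x2^{-m_0}\le0.02
\end{equation}
for all $\varphi$, once $d$ is large. In particular $|g|\le1.02$, and Bernstein's inequality for trigonometric polynomials gives $|g'|\le1.02\,m_0$. Combining this with \eqref{eq:gap},
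\begin{equation}
\frac13-0.04\le2.04\,m_0\Delta.
\end{equation}
So $m_0=\Omega(\Gamma/\eps)$. Since $\Gamma/\eps$ is large, $x=\Omega(\Gamma/\eps)$ as well. It follows that $Q=\Omega(d\sqrt{\Gamma/\eps})=\tilde\Omega(\kappa^{5/4}/\sqrt\eps)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Estimating one element of the gradient of a quantum Boltzmann machine with hidden units takes $\tilde\Theta(\kappa^{5/4}/\sqrt\eps+\kappa/\eps)$ queries to the model and $\tilde\Theta(\kappa/\eps^2)$ copies of the target. The saving in queries comes largely from letting many registers share each query when modular flow is simulated.

Some questions remain. Algorithm~\ref{alg:main} holds $\tilde O(\kappa/\eps^2)$ copies of $\rho$ in memory at once, whereas the algorithm of \cite{Wil25} processes them one at a time, and I do not know the optimal trade-off between memory and queries. The lower bounds concern Hamiltonians given by oracles, and the path machine is not local. They leave room for faster algorithms for explicitly given local Hamiltonians, and for training methods that never estimate the gradient accurately. It would also be useful to know the optimal cost of estimating all $J$ partial derivatives together.

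\appendix

\section{Proof of Lemma~\ref{lem:compress}}\label{app:compress}

By \eqref{eq:moment}, the restriction of $S$ to $\mathcal V$ has norm at most $\alpha$. For each of its eigenvalues $s$, we can thus write $C(s)=e^{-i\varphi}$ with $\varphi\in[-\pi/2,\pi/2]$ and $s=\alpha\tan(\varphi/2)$. Apply Lemma~\ref{lem:phase} with $V=C(S)$, $f(\varphi)=\tan(\varphi/2)$, $t=\alpha/\lceil\alpha\rceil$, and error $\zeta/(2\lceil\alpha\rceil)$, and repeat its circuit $\lceil\alpha\rceil$ times. This implements $e^{-iS}$ on $\mathcal V$ with error $\zeta/2$, using $N=\tilde O(\alpha)$ controlled calls to $C(S)^{\pm1}$. On a unit vector $u\in\mathcal V$, the circuit passes through the states
\begin{equation}
\xi_0=A_0\ket0\otimes u,\qquad\xi_{l+1}=A_{l+1}C(S_l)\xi_l\quad(0\le l<N).
\end{equation}
Here each $A_l$ acts on the ancilla qubit, and $S_l=Z_l\otimes S$ with $Z_l=\pm\proj1$. Every $\xi_l$ lies in $\mathbb C^2\otimes\mathcal V$. It remains to turn $\xi_0$ into $\xi_N$, with error $\zeta/2$, by the allowed operations.

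Let $P=\proj\psi\otimes I$ and $X_l=Z_l\otimes X$, and define
\begin{equation}
u_l\coloneqq(\alpha+iS_l)^{-1}\xi_l,\qquad y_l\coloneqq i(I-P)X_l(\psi\otimes u_l).
\end{equation}
Then $u_l\in\mathbb C^2\otimes\mathcal V$ and $\|u_l\|\le1/\alpha$, so $\|y_l\|\le1$ by \eqref{eq:moment}. Splitting along $P$ gives
\begin{align}
(\alpha+iX_l)(\psi\otimes u_l)&=\psi\otimes\xi_l+y_l,\\
(\alpha-iX_l)(\psi\otimes u_l)&=\psi\otimes C(S_l)\xi_l-y_l.
\end{align}
The unitary $C(X_l)$ sends the first of these vectors to the second. Therefore
\begin{equation}
(2P-I)C(X_l)(\psi\otimes\xi_l+y_l)=\psi\otimes C(S_l)\xi_l+y_l.\label{eq:catalyst}
\end{equation}

Let $M$ be the least power of two with $M\ge32N/\zeta^2$. Add a cyclic clock with values $-M+1,\ldots,N+M-1$, and define a unitary $\mathsf W$ by three steps:
\begin{enumerate}
\item If the clock reads $l\in\{0,\ldots,N-1\}$, apply $(2P-I)C(X_l)$.
\item For the same clock values, apply $A_{l+1}$ on the range of $P$.
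\item On the range of $P$, advance the clock by one.
\end{enumerate}
This takes $O(1)$ calls to $U_\psi^{\pm1}$ and controlled $C(X)^{\pm1}$. It takes $\tilde O(w)$ other gates, because the sequence $(A_l,Z_l)$ has polylogarithmic period apart from its ends. Define
\begin{equation}
\mathsf y\coloneqq\sum_{l=1}^{N-1}\ket l\otimes\psi\otimes\xi_l+\sum_{l=0}^{N-1}\ket l\otimes y_l,\qquad\|\mathsf y\|^2\le2N.
\end{equation}
By \eqref{eq:catalyst} and $Py_l=0$, the unitary $\mathsf W$ sends $\ket0\otimes\psi\otimes\xi_0+\mathsf y$ to $\ket N\otimes\psi\otimes\xi_N+\mathsf y$. On the range of $P$, it simply advances clock values outside $\{0,\ldots,N-1\}$. By induction,
\begin{equation}
\mathsf W^M\left(\sum_{l=-M+1}^{0}\ket l\otimes\psi\otimes\xi_0+\mathsf y\right)=\sum_{l=N}^{N+M-1}\ket l\otimes\psi\otimes\xi_N+\mathsf y.\label{eq:belt}
\end{equation}

The implementation prepares the first sum in \eqref{eq:belt}, divided by $\sqrt M$, and applies $\mathsf W^M$. The vector $\mathsf y$ is never prepared. By unitarity, the outcome lies within $2\|\mathsf y\|/\sqrt M\le\zeta/2$ of the second sum divided by $\sqrt M$. In that vector, the clock and $\psi$ are in fixed pure states, which we return to $\ket0$. This completes the proof.

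\section{Detailed analysis for the query lower bound}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:lift}}

The first step is a form of the pure-state result in \cite[Theorem~1]{WKHY25}, which I derive here with explicit constants. Let $M=\lfloor N/(4Q)\rfloor\ge N/(8Q)$ and $t=\pi/M$. Let $\Pi$ project onto the active value of the control qubit. A controlled reflection is the $M$th power of
\begin{equation}
V=I+c\,\Pi\otimes\proj\phi,\qquad c=e^{-it}-1.
\end{equation}
Adjoin two registers. For $a\in\{1,2\}$, let $F_a$ be $\Pi$ tensored with the swap of the query register and register $a$. Define the linear map
\begin{equation}
\mathcal L(Z)\coloneqq\Tr_{12}\!\left[Z+cF_1Z+\bar cZF_1+|c|^2F_1ZF_2\right].
\end{equation}
Since $\Tr_a[F_a\proj\phi_a]=\Pi\otimes\proj\phi$, we have $\mathcal L(\xi\otimes\proj\phi^{\otimes2})=V\xi V^\dag$ exactly, for every operator $\xi$ on the registers of the algorithm.

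Let $\mathcal L_0(Z)=\Tr_{12}[Z-it[F_1,Z]]$. From $|c+it|\le t^2/2$ and $|c|\le t$, the diamond distance between $\mathcal L$ and $\mathcal L_0$ is at most $2t^2$. By Taylor's theorem, $\mathcal L_0$ is also within $2t^2$ of the channel $Z\mapsto\Tr_{12}[e^{-itF_1}Ze^{itF_1}]$. Hence $\|\mathcal L\|_\diamond\le1+4t^2$.

Replace all $MQ$ uses of $V$ by $\mathcal L$, each time on two fresh registers. The acceptance probability becomes a linear functional of these registers, so $p(\phi)=\Tr[E_0\proj\phi^{\otimes2MQ}]$, where
\begin{equation}
\|E_0\|\le(1+4t^2)^{MQ}\le e^{4\pi^2Q/M}\le e^{320Q^2/N}.
\end{equation}
As $p$ is real, we may replace $E_0$ by its Hermitian part.

The particle number of $\coh(\sqrt N\phi)$ is Poisson with mean $N$. Let $\pi_0$ be the probability that it is at least $2MQ$. Since $2MQ\le N/2$ and $N\ge8$, Chebyshev's inequality gives $\pi_0\ge1/2$. On each sector with at least $2MQ$ particles, let $E$ be the compression of $(E_0\otimes I)/\pi_0$ to the symmetric subspace, and let $E$ vanish on the other sectors. This operator has the required properties.

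\subsection{Proof of Lemma~\ref{lem:fourier}}

For a partition $\lambda$, let $\pi_\lambda$ be the corresponding irreducible representation of $\mathrm U(d)$, with space $V_\lambda$, character $\chi_\lambda$, and dimension $s_\lambda(d)$. For partitions $\alpha$ and $\beta$ with at most $d$ rows in total, let $\chi_{\alpha,\beta}$ and $s_{\alpha,\beta}(d)$ be the character and dimension for the highest weight $(\alpha_1,\alpha_2,\ldots,0,\ldots,-\beta_2,-\beta_1)$. Let $\mathcal B$ be the set of partitions that fit in an $R\times R$ square. Besides standard facts on tableaux \cite[Chapter~7]{Sta99}, I use the following rule \cite{Koi89}. If $\lambda$ and $\lambda'$ have at most $d$ rows in total, then
\begin{equation}
\chi_\lambda\overline{\chi_{\lambda'}}=\sum_{\alpha,\beta}\Big(\sum_\xi c^\lambda_{\xi\alpha}c^{\lambda'}_{\xi\beta}\Big)\chi_{\alpha,\beta},\label{eq:koike}
\end{equation}
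where the $c$'s are Littlewood--Richardson coefficients.

\paragraph{Truncation.}
By Schur--Weyl duality, up to an isometry that does not depend on $U$,
\begin{equation}
z(U)=\bigoplus_\lambda\sqrt{\frac{p_\lambda}{s_\lambda(d)}}\,\kett{\pi_\lambda(U)},\qquad p_\lambda=e^{-\bar n}\frac{\bar n^{|\lambda|}}{|\lambda|!}\frac{f_\lambda s_\lambda(d)}{d^{|\lambda|}},
\end{equation}
where $f_\lambda$ counts standard tableaux. Thus $p_\lambda$ is the law of the Robinson--Schensted--Knuth shape of a uniformly random word on $d$ letters whose length is Poisson with mean $\bar n$. The first row and first column of this shape are the lengths of the longest weakly increasing and strictly decreasing subsequences. The expected number of subsequences of length $R$ of each kind is at most
\begin{equation}
\frac{\bar n^R}{R!}\binom{d+R-1}{R}d^{-R}\le\frac{(2\bar n)^R}{R!^2}\le\left(\frac{2e^2\bar n}{R^2}\right)^R\le e^{-R}.
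\end{equation}
So $\sum_{\lambda\notin\mathcal B}p_\lambda\le2e^{-R}$. Let $y(U)$ be the part of $z(U)$ with $\lambda\in\mathcal B$, and define $\widetilde\Omega_\varphi$ like $\Omega_\varphi$, with $y$ in place of $z$. The two $k$-fold product vectors differ by at most $\sqrt{2k}\,e^{-R/2}$ in norm, whence
\begin{equation}
\|\Omega_\varphi-\widetilde\Omega_\varphi\|_1\le2\sqrt{2k}\,e^{-R/2}.
\end{equation}
As $\mathcal B$ is finite, $\widetilde\Omega_\varphi=\sum_me^{im\varphi}\widehat\Omega_m$ is a Hermitian trigonometric polynomial. It remains to bound its coefficients.

\paragraph{Reduction to a convolution.}
On $\bigoplus_{\lambda\in\mathcal B}V_\lambda\otimes V_\lambda$, define the positive definite operator $\tau=\bigoplus_\lambda p_\lambda s_\lambda(d)^{-2}I$, which has trace at most one. Put $\tau_k=\tau^{\otimes k}$ and
\begin{equation}
(A,B)\coloneqq\Tr\!\left[A^\dag\tau_k^{-1/2}B\tau_k^{-1/2}\right].
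\end{equation}
H\"older's inequality for Schatten norms gives
\begin{equation}
\|A\|_1\le\|\tau_k^{1/4}\|_4^2\,\|\tau_k^{-1/4}A\tau_k^{-1/4}\|_2\le\sqrt{(A,A)}.\label{eq:holder}
\end{equation}
A direct calculation shows that $|\bra{y(U)}\tau^{-1/2}\ket{y(U')}|^2=q(U^\dag U')$, where
\begin{equation}
q\coloneqq\Big|\sum_{\lambda\in\mathcal B}\sqrt{p_\lambda}\,\chi_\lambda\Big|^2\eqqcolon\sum_{\alpha,\beta}q_{\alpha,\beta}\,\chi_{\alpha,\beta}.
\end{equation}
Draw $(W_l)_l$ and $(W'_l)_l$ independently from \eqref{eq:ensemble}, with phases $\varphi$ and $\varphi'$, and put $Y_l=W_l^\dag W'_l$. Then $Y_0=I$, $Y_k=e^{i(\varphi'-\varphi)}I$, and the other $Y_l$ are independent and Haar distributed. Consider that
\begin{align}
(\widetilde\Omega_\varphi,\widetilde\Omega_{\varphi'})&=\mathbb E\prod_{l=1}^kq(U_l^\dag U'_l)\overset{(a)}{=}\mathbb E\prod_{l=1}^kq(Y_lY_{l-1}^\dag)\\
&\overset{(b)}{=}\sum_{\alpha,\beta}s_{\alpha,\beta}(d)^2\left(\frac{q_{\alpha,\beta}}{s_{\alpha,\beta}(d)}\right)^ke^{i(|\alpha|-|\beta|)(\varphi'-\varphi)}.\label{eq:convolution}
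\end{align}
Step $(a)$ holds because $q$ is a class function and $U_l^\dag U_l'=W_{l-1}Y_lY_{l-1}^\dag W_{l-1}^\dag$. Step $(b)$ follows from Schur orthogonality, in the form $\int dY\,\chi(AY^\dag)\chi'(YB)=\delta_{\chi\chi'}\chi(AB)/\chi(I)$ for irreducible characters.

\paragraph{Decay of the coefficients.}
By \eqref{eq:koike},
\begin{equation}
q_{\alpha,\beta}=\sum_{\lambda,\lambda'\in\mathcal B}\sqrt{p_\lambda}\,M_{\lambda\lambda'}\sqrt{p_{\lambda'}},\qquad M_{\lambda\lambda'}\coloneqq\sum_\xi c^\lambda_{\xi\alpha}c^{\lambda'}_{\xi\beta}.
\end{equation}
Only $\alpha,\beta,\xi\in\mathcal B$ contribute, so all these Littlewood--Richardson coefficients are tensor product multiplicities for the smaller group $\mathrm U(R)$. The tensor product of an irreducible representation with a representation $V$ has at most $\dim V$ irreducible constituents, counted with multiplicity. Applying this to $V_\lambda\otimes V_\alpha^*$ and to $V_\xi\otimes V_\beta$ for $\mathrm U(R)$ gives
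\begin{equation}
\sum_\xi c^\lambda_{\xi\alpha}\le s_\alpha(R),\qquad\sum_{\lambda'\in\mathcal B}c^{\lambda'}_{\xi\beta}\le s_\beta(R).
\end{equation}
Every row sum of $M$, and by symmetry every column sum, is therefore at most $s_\alpha(R)s_\beta(R)$. By Schur's test, $0\le q_{\alpha,\beta}\le s_\alpha(R)s_\beta(R)$.

On the other hand, $s_{\alpha,\beta}(d)\ge s_\alpha(d/2)s_\beta(d/2)$. Indeed, under $\mathrm U(d/2)\times\mathrm U(d/2)$, the highest weight vector generates a representation of that dimension. Now $d/2=4R$, and each box of $\alpha\in\mathcal B$ has content $c(\square)\in(-R,R)$. The hook-content formula thus gives
\begin{equation}
\frac{s_\alpha(R)}{s_\alpha(4R)}=\prod_{\square\in\alpha}\frac{R+c(\square)}{4R+c(\square)}\le2^{-|\alpha|},
\end{equation}
and likewise for $\beta$. Hence $q_{\alpha,\beta}/s_{\alpha,\beta}(d)\le2^{-|\alpha|-|\beta|}$.

Finally, each representation with $|\alpha|=a$ and $|\beta|=b$ occurs in $(\mathbb C^d)^{\otimes a}\otimes((\mathbb C^d)^*)^{\otimes b}$, so their squared dimensions sum to at most $d^{2(a+b)}$. For fixed $m=a-b$, the sum $r=a+b\ge|m|$ determines $a$ and $b$. Comparing Fourier coefficients in \eqref{eq:convolution} and using $2^k=4d^2$, we conclude that
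\begin{equation}
(\widehat\Omega_m,\widehat\Omega_m)\le\sum_{r\ge|m|}\left(d^22^{-k}\right)^r=\frac43\,4^{-|m|}.
\end{equation}
By \eqref{eq:holder}, $\|\widehat\Omega_m\|_1\le2^{1-|m|}$, which completes the proof.

\end{document}
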